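\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\noindent{\it Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\sinc}{\mathop{\rm sinc}\nolimits}
\newcommand{\KL}{\mathop{\rm KL}\nolimits}

\begin{document}

\title{Consonance in the spike train of a chain of noisy neurons:\\
interval statistics, entropy and recognition time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ushakov, Dubkov and Spagnolo proposed that a small network of noisy
integrate-and-fire neurons separates consonant from dissonant chords by the
regularity of its output. We analyse their model without approximations, for
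$d\ge2$ tones and an excitatory chain of interneurons of any finite length.
The listening time needed to tell a random just chord of long period $N$ from a
random untuned chord is of order $N^{4/3}$ for two tones and $N$ for three.
For $d\ge4$ it is shorter than one period: $N^{2d/(3d-3)}$ for independent
phases and $N^{(d+1)/(2d-2)}$ for locked phases. No observer of the network is
faster, and for almost all amplitudes the spikes of the last neuron suffice.
At a frequency ratio $m/n$ the interspike interval distribution jumps away from
a continuous background by at most $Ce^{-c(m+n)}$. The jump is nonzero at every
depth for almost all amplitudes and pitches. For weak tones of amplitude $a$,
and almost all sensor biases and pitches, its exact order is $a^{m+n}$.
Finally, tuning to $m/n$ lowers the phase-averaged entropy of a train of
duration $T$ by $\frac12\log_+[T/(m^2+n^2)]+O(1)$, locally uniformly on an open
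set of frequencies that has full measure for almost all amplitudes.
\end{abstract}

\maketitle

\section{Introduction}

A sensory signal reaches the deeper parts of the nervous system only as a train
of spikes, and every neuron on the way adds noise of its own. Which features of
the signal remain after several such steps, and how long must one wait to see
them? Musical chords are a demanding test, because the feature that matters
there, a ratio of small integers, is arithmetical.

Ushakov, Dubkov and Spagnolo \cite{UDS} posed this question for two Leaky
Integrate-and-Fire (LIF) sensors, each driven by one tone, which excite a common
interneuron. From simulations and an approximate theory they drew three
conclusions. First, the interspike interval distribution (ISID) of the
interneuron is sharp for a ratio $m/n$ of small integers and blurred for large
ones; they later expressed this through an entropy \cite{UDS2}. Second,
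dissonant chords should die out after several layers of interneurons. Third, in
line with the Long Pattern Hypothesis of Boomsliter and Creel \cite{BC}, a chord
with a long overall period should take a long time to recognise. These
statements were not proved, and no law for the recognition time was given.

Several related results are known. For a general system driven at several
frequencies, time-shift symmetry singles out the resonant Fourier terms and
shows that a ratio $m/n$ can act only from order $m+n$ in the amplitude
\cite{Cuesta,Cubero,Olivera}. That argument assumes a regular response and does
not show that an allowed term is present. The response of noisy LIF neurons to
two tones has been computed to second order \cite{SL}, and the firing phases of
a single periodically driven neuron have been analysed rigorously \cite{BM}.
In statistics, the accuracy $T^{-3/2}$ for a frequency observed during a time $T$
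is classical \cite{Hannan}; see Ref.~\cite{Holbach} for diffusions. The relation
between mutual information and volumes of small balls is also classical
\cite{HO}. Farey fractions have been used in a test for periodicity
\cite{Ansmann}. On the empirical side, the logarithm of the overall period
predicts consonance ratings well \cite{Stolzenburg}.

We treat all three conclusions of Ref.~\cite{UDS} for the stochastic equations
themselves, with $d$ tones and a chain of any finite length. Our main result,
Theorem~\ref{th:time}, gives the order of the recognition time for random chords
of long period. Its lower bound holds for all parameters, and its upper bound for
almost all amplitudes. The time is proportional to the period only for triads.
Two tones need many periods, and four or more need a vanishing fraction of one.

Theorem~\ref{th:isid} shows that the mark of a just ratio on the ISID is at most
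exponentially small in $m+n$, yet for almost all amplitudes and pitches it is
erased at no finite depth. For weak tones, and generic biases and pitches, it
ranks the musical intervals exactly by $m+n$. Theorem~\ref{th:entropy} obtains
the logarithm of the period as a term in the entropy of the spike train,
provided that no tone is masked by combination tones of the same frequency.

The central difficulty is to exclude cancellation of a given combination tone
inside the chain, where no formula for the response is available. We do this by
analytic continuation, first to static inputs and then to inputs so strong that
the first interneuron fires periodically.

We first describe the model and study its response to an arbitrary input. Next
we derive the ISID and give an algorithm that recovers the chord from the output
spikes. Finally we turn to the hypotheses of regularity and of long patterns.

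\section{Model}

There are $d\ge2$ sensors with potentials $v_j$ and $L\ge1$ interneurons with
potentials $w_\ell$:
\begin{equation}
\left\{
\begin{array}{ll}
\dot v_j=-\mu_jv_j+x_j(t)+\sqrt{D_j}\,\dot W_j, & 1\le j\le d,\\
\dot w_1=-\mu'_1w_1+\sum_j g_js_j(t)+\sqrt{D'_1}\,\dot W'_1, &\\
\dot w_\ell=-\mu'_\ell w_\ell+g'_\ell s'_{\ell-1}(t)+\sqrt{D'_\ell}\,\dot W'_\ell,
& 2\le\ell\le L.
\end{array}\right.
\label{model}
\end{equation}
The $W_j,W'_\ell$ are independent Wiener processes. The spike trains $s_j$ and
$s'_\ell$ are sums of $\delta$-functions. All relaxation rates and noise
intensities are positive. A chord is the input
$$x_j(t)=I_j+A_j\cos(\Omega_jt+\theta_j),\qquad
\theta\in\TT^d=(\RR/2\pi\ZZ)^d,$$
where $I$ is a constant bias.

A neuron fires when its potential reaches or exceeds $1$. A sensor is then reset
to $v^0<1$. An interneuron is inactive for a refractory time $\tau>0$ and then
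restarts from the fixed level $w^0<1$. An input spike that arrives exactly at the
restart is counted. Every coupling $g$ is excitatory and subthreshold:
$0<g<1-w^0$. With this reading of the refractory rule, the model of
Ref.~\cite{UDS} is the case $d=2$, $L=1$, $I=0$, $w^0=-0.1$.

The last interneuron is the {\it output}. A listening episode starts at $t=0$
from a fixed state, and $Y_T$ denotes the output spikes in $[0,T]$. By the
{\it tail} we mean interneurons $2,\dots,L$ driven by a prescribed train whose
spikes are at least $\tau$ apart.

For a measure $\sigma$ on $\RR_+$ put $\|\sigma\|=\int(1+t)|\sigma|(dt)$. For
$k\in\ZZ^d$ put $k^+=(|k_1|,\dots,|k_d|)$ and $|k|_1=\sum|k_j|$. The Euclidean
norm is $|\cdot|$, and $e_j$ are the unit vectors. Positive constants
$C,c,\gamma$ may change from line to line. They depend on the network, including
$L$, and on bounds for the input.

\section{Theoretical study}

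\subsection{Loss of memory}

The state $X$ consists of all potentials and remaining refractory times. An
inactive neuron is assigned the potential $w^0$. Let $v_*=\min(v^0,w^0)$ and
$$V(X)=1+\sum(v_*-v)_+^4,$$
where $v$ runs over all potentials. Write $\|\sigma\|_V=\int V\,d|\sigma|$, and
let $\mathcal P_t$ be the transition kernel over a time interval of length $t$.

\begin{lemma}\label{lem:mix}
Uniformly over measurable inputs with $|x_j(t)|\le M$,
$$\EE V(X_t)\le e^{-\gamma t}V(X_0)+C,\qquad \EE V(X_t)^2\le CV(X_0)^2,$$
and $\|\sigma\mathcal P_t\|_V\le Ce^{-\gamma t}\|\sigma\|_V$ for every $\sigma$
of total mass zero. The same holds for the tail, uniformly in the prescribed
train.
\end{lemma}

\proof Spikes and resets never increase a term of $V$. Between them the
generator maps $(v_*-v)_+^4$ to at most $-\mu(v_*-v)_+^4+C$, where $C$ depends
on the drive only through a lower bound for it. The eighth power behaves in the
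same way. This gives the moment bounds.

We use Harris' theorem in the following form \cite[Theorem 1.3]{HM}. Suppose
$\mathcal PV\le\gamma_0V+K$ with $\gamma_0<1$. Suppose also that, for some
$R>2K/(1-\gamma_0)$, the measures $\mathcal P(X,\cdot)$ with $V(X)\le R$ all
dominate one measure of mass $\alpha_0>0$. Then $\mathcal P$ strictly contracts
measures of mass zero in the norm $\int(1+\beta V)d|\sigma|$. Both $\beta>0$ and
the contraction factor depend only on $\gamma_0,K,R,\alpha_0$, so the result can
be iterated along different kernels. It remains to verify the domination, for
any given $R$, over the time $t_1+1$, where $t_1=L+2+\tau$.

Consider the event that on $[0,t_1]$ every path $\sqrt D\,W(t)$ stays within
$\delta$ of $-bt$. Its probability is positive and does not depend on the input.
On this event each potential stays, between resets, within $4\delta$ of the
noise-free solution with the extra drive $-b$. Choose $\delta$ so that
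$v^0+4\delta<1$ and $w^0+g+4\delta<1$ for all couplings, and take $b$ large.

A neuron that receives no spikes after time $i$, or only the prescribed ones, is
then silent after time $i+1$. Indeed, after a reset it cannot reach the
threshold, and without a reset it is pulled far below the threshold in unit time.
Going down the chain, all neurons are silent after time $L+1$. At time $t_1$ they
are all active, with potentials in a fixed interval $[-R_1,-R_0]$. By the choice
of $b$, we can make $R_0$ as large as we wish.

During the next unit of time, with thresholds ignored, the potentials are
independent Gaussian processes. The density of their endpoints is bounded below
on the cube $[-R_0-1,-R_0]^{d+L}$ (or the corresponding cube for the tail).
Given such endpoints, each process is a fixed centred Gaussian bridge plus a mean
that is negative for large $R_0$. Hence, with probability bounded below, no
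threshold is reached. The kernel therefore dominates a multiple of Lebesgue
measure on the cube. \qed

After a restart, and until it fires, the output potential lies above the
Ornstein--Uhlenbeck process driven by its own noise. Therefore, given the whole
past at an output spike,
\begin{equation}
\PP\{\mbox{the next interval exceeds }t\}\le Ce^{-\gamma t}.
\label{tail}
\end{equation}

\subsection{Response to an arbitrary input}

For a bounded input on the whole time axis, Lemma~\ref{lem:mix} defines a unique
regime started in the remote past. In this regime let
$$U[x](E)=\PP\{\mbox{the output fires in }[0,\tau)
\mbox{ and its next interval lies in }E\}.$$
This is a measure on $\RR_+$ of mass at most one.

\begin{lemma}\label{lem:hol}
For every $M$ there is $r>0$ such that $U$ extends to a bounded holomorphic map,
in the norm $\|\cdot\|$, on the complex inputs with
$\|{\rm Re}\,x\|_\infty<M$ and $\|{\rm Im}\,x\|_\infty<r$. If $x=x'$ on $[-S,S]$,
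then $\|U[x]-U[x']\|\le Ce^{-\gamma S}$.
\end{lemma}

\proof Put $y={\rm Im}\,x$. On a finite time interval of length $t$, weight the
process with input ${\rm Re}\,x$ by
$$Z=\exp\sum_j\left(\frac{i}{\sqrt{D_j}}\int y_j\,dW_j
+\frac1{2D_j}\int y_j^2\,dt\right).$$
Relative to zero input this is the Girsanov density with complex drift $x$. The
resulting kernels are thus holomorphic in $x$ and compose as usual. They preserve
total mass, because $\EE Z=1$. Moreover $|Z|\le e^{Cr^2t}$ and
$\EE|Z-1|^2\le e^{Cr^2t}-1$.

Choose $t_2$ so that the real kernels over time $t_2$ contract complex measures
of mass zero by $1/4$ in $\|\cdot\|_V$. By the Cauchy--Schwarz inequality and the
bound on $\EE V^2$, the complex kernels differ from them by $O(r)$ in operator
norm. For small $r$ they contract by $1/2$. So the complex laws at time $0$,
started from a fixed state at times $-t_2,-2t_2,\dots$, converge geometrically
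and uniformly in $x$. Their limit is bounded and holomorphic. It changes by
$O(e^{-\gamma S})$ when $x$ is changed before $-S$.

Now split the event defining $U$ according to the interval $[l,l+1)$ that
contains the next spike. By Eq.~(\ref{tail}), the $l$th piece has norm at most
$C(1+l)e^{(Cr^2-\gamma)l}$. It does not depend on the input after time $l+1$.
Summing over $l$, with $r$ small, completes the proof. \qed

For a chord write
$$U(\theta)=\sum_{k\in\ZZ^d}u_ke^{ik\cdot\theta}.$$
The measure $u_k=u_k(\Omega)$ describes the combination tone of frequency
$k\cdot\Omega$. It is real-analytic in $A\in\RR^d$. Shifting $\theta$ into the
complex domain gives, uniformly in $\Omega\in\RR^d$,
\begin{equation}
\|u_k\|\le Ce^{-c|k|_1},\qquad\mbox{and}\qquad
\|u_k\|\le C(C|A|)^{|k|_1}\ \mbox{ for small }A.
\label{decay}
\end{equation}

Write $p\succeq k$ if $p_j-|k_j|\in\{0,2,4,\dots\}$ for all $j$. Expanding $U$
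around the constant input $I$ gives, for small $A$,
\begin{equation}
u_k=\sum_{p\succeq k}c_{k,p}(\Omega)A^p.
\label{taylor}
\end{equation}
Up to a positive factor, $c_{k,p}$ is the derivative of $U$ of order $|p|_1$ in
the directions $e^{\pm i\Omega_jt}e_j$, taken $(p_j\pm k_j)/2$ times each. Let
$F(I)=U[I]$ be the response to constant inputs. It is real-analytic on $\RR^d$,
and
\begin{equation}
c_{k,p}(0)\mbox{ is a positive multiple of }\partial^pF(I).
\label{static}
\end{equation}

We also need the dependence on frequency. By Cauchy's formula and
Lemma~\ref{lem:hol}, a derivative of order $l$ at a real input, in directions
$f_1,\dots,f_l$, is at most $C_le^{-\gamma S}\prod\|f_i\|_\infty$ if one of the
$f_i$ vanishes on $[-S,S]$. Cut each $f_i$ into its restrictions to unit time
intervals. The resulting series converges absolutely even if the $f_i$ grow like
$e^{\beta|t|}$ with $l\beta<\gamma$. Hence {\it each $c_{k,p}$ is real-analytic
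in $\Omega\in\RR^d$}. The case $l=1$, with
$|x(t)-x'(t)|\le C|t||\Omega-\Omega'|$, shows that {\it $U(\theta)$ is Lipschitz
in $\Omega$}, uniformly in $\theta$.

\subsection{Saturation of the first interneuron}

\begin{lemma}\label{lem:sat}
{\rm(i)} There is a measure $F_\infty$ with an atom such that
$\int\varphi\,dF(I)\to\int\varphi\,dF_\infty$ as $\max_jI_j\to\infty$, for every
continuous $\varphi$ of compact support.

{\rm(ii)} Fix $I^0$. As $\delta\to0$, $F(I)([t,t+\delta])\to0$ uniformly in $t$
and in all $I$ with $I_j\le I^0_j$ for every $j$.
\end{lemma}

\proof (i) Let $I_j$ be the largest bias. The generator bound in the proof of
Lemma~\ref{lem:mix} is uniform for sensor $j$ and for the interneurons, so their
potentials are tight. On a fixed time window, the longest gap between spikes of
sensor $j$ therefore tends to zero in probability. Each of these spikes adds
$g_j$ to $w_1$, and the other sensors can only add more. So the first interneuron
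fires within a time $o(1)$ of each restart. Its train is stationary, and thus
converges in law to the lattice $\tau(\ZZ+\xi)$ with $\xi$ uniform on $[0,1)$.
Define $F_\infty$ by feeding this lattice to the tail. For $L=1$ it is the unit
mass at $\tau$.

By Lemma~\ref{lem:mix} we may start the tail from a fixed state at time $-S$, at
a cost $O(e^{-\gamma S})$ for every train. Realise the convergence of the trains
almost surely, and keep the noises of the tail fixed. In the limit system, almost
surely, no jump lands exactly on the threshold and every continuous arrival at
the threshold is a crossing. Also, no such arrival occurs at an input time or
$\tau$ before one. The only remaining coincidence is an input that arrives at a
restart, exactly $\tau$ after the input that fired the neuron. This input is
counted in the approximating systems too, since their input spikes are also at
least $\tau$ apart. Following the finitely many events in order, neuron by
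neuron, we see that all spike times converge. Letting $S\to\infty$ proves the
convergence of $F(I)$.

On a finite window, with positive probability, the noise of a tail neuron keeps
its potential below $1$ between inputs, and within $(1-g,1)$ just before each
input that comes strictly after a restart. The neuron then fires only at input
times, and at least at every second one. If all tail neurons do this on a long
enough window, the output has two consecutive spikes on the lattice. So
$F_\infty$ has an atom at a multiple of $\tau$.

(ii) We claim that, for each neuron and each $t_0>0$, the probability of a spike
in $[t,t+\delta]$ tends to zero with $\delta$, uniformly in $t\ge t_0$, in $I$
and in the initial state. The strong Markov property at an output spike then
gives (ii), since intervals are at least $\tau$.

We argue down the chain. Let $\delta<\beta<\min(t_0,\tau)/2$. Outside an event
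whose probability tends to zero with $\beta$, two things hold on
$[t-\beta,t+\beta]$. The neuron receives no spike, by induction. Its noise cannot
carry it from the reset level to the threshold, since the drift between these
levels is bounded above. A spike in $[t,t+\delta]$ must then be the first passage
of the free Gaussian process started at time $t-\beta$. Either this process lies
in $[1-\delta^{1/3},1]$ at time $t$, which has probability at most
$C\delta^{1/3}\beta^{-1/2}$, or the noise rises by $\delta^{1/3}/2$ within time
$\delta$. Let $\delta\to0$ and then $\beta\to0$. \qed

\subsection{No combination tone is missing}

\begin{lemma}\label{lem:nonzero}
For every $I$ and every $k\ne0$ there is $p\succeq k$, with the same support as
$k$, such that $c_{k,p}(0)\ne0$. For almost every $I$ one can take $p=k^+$ for
all $k\neq0$.
\end{lemma}

\proof Let $\mathcal S$ be the support of $k$, and suppose that there is no such
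$p$. Fix a continuous $\varphi$ of compact support and put
$f(y)=\int\varphi\,dF(I+y)$ for $y\in\RR^{\mathcal S}$. This function is bounded
and real-analytic. Let $\tilde f$ be its component that has the parity of $k_j$
in each variable $y_j$. By Eq.~(\ref{static}), the Taylor series of $\tilde f$ at
$0$ has no exponent $p\ge k^+$. Hence $\partial^{k^+}\tilde f\equiv0$.

Let $\Delta_j$ be the forward difference in $y_j$ with step $h$. Integration
gives $\prod_{j\in\mathcal S}\Delta_j^{|k_j|}\tilde f=0$. A bounded polynomial
sequence is constant, so the powers can be lowered one variable at a time, and
$\prod_{j\in\mathcal S}\Delta_j\tilde f=0$. At $y=0$ this reads
$$\sum_{s\in\{-1,0,1\}^{\mathcal S}}\ \prod_{j\in\mathcal S}b_j(s_j)\,f(hs)=0.$$
Here $(b_j(-1),b_j(0),b_j(1))$ is $(\frac12,-1,\frac12)$ for even $k_j$ and
$(-\frac12,0,\frac12)$ for odd $k_j$.

All the weights sum to zero, and those with no $s_j$ equal to $1$ sum to
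$(-1/2)^{|\mathcal S|}$. In every other term, $f(hs)\to\int\varphi\,dF_\infty$ as
$h\to\infty$, by Lemma~\ref{lem:sat}(i). Therefore
$$\left|\int\varphi\,dF_\infty\right|\le
C\sup_{I'\le I}\left|\int\varphi\,dF(I')\right|,$$
with $C$ independent of $\varphi$. For a narrow bump of height one at the atom of
$F_\infty$, this contradicts Lemma~\ref{lem:sat}(ii).

Since $p\ge k^+$, it follows that the analytic map $\partial^{k^+}F$ is not
identically zero. Its zeros form a null set, which gives the last statement. \qed

\section{Consonance and the interval distribution}

Let $G_E(t)$ be the indicator that the output fires in $[t,t+\tau)$ and that its
next interval lies in $E$. If $E$ is bounded, or $E=\RR_+$, then $G_E(t)$ depends
on a window of fixed length. Lemma~\ref{lem:mix} gives
\begin{equation}
\EE G_E(t)=U(\theta+\Omega t)(E)+O(e^{-\gamma t}).
\label{mean}
\end{equation}
It also bounds the centred fourth moment at times $t_1\le t_2\le t_3\le t_4$ by
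both $Ce^{-\gamma(t_2-t_1)}$ and $Ce^{-\gamma(t_4-t_3)}$. Integrating the
geometric mean of these bounds, we get for deterministic $|\varphi|\le1$
\begin{equation}
\EE\left|\frac1T\int_0^T\varphi(t)\,[G_E(t)-\EE G_E(t)]\,dt\right|^4
\le\frac C{T^2}.
\label{fourth}
\end{equation}
Both estimates are uniform in $\Omega$ and $\theta$.

Let $\Lambda=\{k\in\ZZ^d:k\cdot\Omega=0\}$. Define the {\it order} $q$ of the
chord as the least $|k|_1$ over nonzero $k\in\Lambda$, with $q=\infty$ for
rationally independent frequencies. For two tones in the reduced ratio $m/n$ we
have $q=m+n$.

\begin{theorem}\label{th:isid}
For every depth $L$ the following hold.

{\rm(a)} The empirical ISID of the output converges almost surely to a
distribution $\rho_{\Omega,\theta}$. Let $\bar\rho_\Omega$ be its average over
$\theta$, weighted by the firing rate. Then $\bar\rho_\Omega$ is Lipschitz in
$\Omega$, and, uniformly in $\Omega$,
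$$J:=\max_\theta\|\rho_{\Omega,\theta}-\bar\rho_\Omega\|\le Ce^{-cq}.$$

{\rm(b)} Fix any bias $I$ and any $\Omega^0$ of finite order, and let
$\Omega=\alpha\Omega^0$. For every pitch $\alpha>0$ outside a discrete set,
$J>0$ for almost every $A$.

{\rm(c)} For almost every $I$, every such $\Omega^0$ and every $\alpha>0$ outside
a discrete set, $J\asymp a^q$ as $a\to0$. Here $A=aA^0$ with fixed $A^0_j>0$, and
the implied constants may depend on $\Omega$ and $A^0$.
\end{theorem}

\proof By Eqs.~(\ref{decay}), (\ref{mean}), (\ref{fourth}) and the
Borel--Cantelli lemma, almost surely
$$\frac1T\int_0^TG_E\,dt\to\bar U_\theta(E),\qquad
\bar U_\theta=\sum_{k\in\Lambda}u_ke^{ik\cdot\theta}.$$
Up to $O(1)$, the integral is $\tau$ times the number of intervals that lie in
$E$. So $\rho_{\Omega,\theta}=\bar U_\theta/\bar U_\theta(\RR_+)$ and
$\bar\rho_\Omega=u_0/u_0(\RR_+)$.

Averaging the two-sided regime over the closure of the orbit $\theta+\Omega t$
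gives a stationary point process. Its rate is $\bar U_\theta(\RR_+)/\tau$ and its
interval law is $\rho_{\Omega,\theta}$. The rate is the reciprocal of the mean
interval, so
$$\bar U_\theta(\RR_+)=\tau\Big/\int t\,\rho_{\Omega,\theta}(dt).$$
By Eq.~(\ref{tail}) this is at least $c$. By averaging, the same identity holds
for $u_0$ and $\bar\rho_\Omega$. Normalisation is therefore Lipschitz in both
directions in the norm $\|\cdot\|$. It follows that $\bar\rho_\Omega$ is
Lipschitz in $\Omega$, and that
$$c\sup_{k\in\Lambda\setminus\{0\}}\|u_k\|\le J\le
C\sum_{k\in\Lambda\setminus\{0\}}\|u_k\|.$$
Equation~(\ref{decay}) now gives (a) and the upper bound in (c).

Take $k\in\Lambda$ with $|k|_1=q$, and take $p$ from Lemma~\ref{lem:nonzero}. The
analytic map $\alpha\mapsto c_{k,p}(\alpha\Omega^0)$ is nonzero at $\alpha=0$, so
its zeros are discrete. For any other $\alpha$, Eq.~(\ref{taylor}) shows that
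$u_k$ is a nonzero analytic function of $A$. This proves (b). For almost every
$I$ we have $p=k^+$, and then $\|u_k\|\asymp a^q$. This proves (c). \qed

For rationally independent frequencies the ISID equals $\bar\rho_\Omega$. Thus
$J$ is the size of the jump of the ISID at exact tuning. The blurred background
is a mixture of the tuned distributions. By concavity, exact tuning never raises
the rate-weighted mean entropy of an interval histogram, and it strictly lowers
that of some histogram whenever $J>0$.

Under the conditions of (c), the jumps for weak tones decrease in the order
$$\tfrac21,\ \tfrac32,\ \tfrac43,\ \tfrac53,\ \tfrac54,\ \tfrac65,\ \tfrac85,\
\tfrac98,\ \tfrac{15}8,\ \tfrac{16}9,\ \tfrac{16}{15},\ \tfrac{45}{32}.$$
The classical consonances come first. The major triad $4{:}5{:}6$ has order $4$,
and the minor triad $10{:}12{:}15$ has order $5$.

\section{The recovery algorithm}

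Call $\Omega\in(0,\infty)^d$ {\it resolved} if there are bounded intervals
$E_1,\dots,E_d$ such that
\begin{equation}
\sum_{k\ne e_j,\ k\cdot\Omega=\Omega_j}(1+|k|_1)\,|u_k(E_j)|
<\epsilon_0|u_{e_j}(E_j)|,\qquad 1\le j\le d.
\label{resolved}
\end{equation}
The small constant $\epsilon_0$ depends only on $d$ and is fixed in the next
proof. The condition says that no tone is masked by combination tones of the same
frequency.

By Eq.~(\ref{decay}) and continuity, a resolved vector has a box neighbourhood
$B'=\prod B_j$ on which $|u_{e_j}(E_j)|\ge c$, and on which
Eq.~(\ref{resolved}) holds with the sum extended to all $k\ne e_j$ with
$\dist(k\cdot\Omega,B_j)\le\kappa$, for some $\kappa>0$. In particular, the
resolved vectors form an open set.

For $\Omega\in B'$ the chord is recovered as follows. The steps use spikes up to
a fixed time beyond $T$; shortening $T$ by that time changes only constants.

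\begin{enumerate}
\item Compute $Z_j(w)=T^{-1}\int_0^Te^{-iwt}G_{E_j}(t)\,dt$ on a grid covering
$B_j$, with spacing between $1/(2T)$ and $1/T$. Let $\omega_j$ maximise $|Z_j|$.

\item For $h=0,1$ compute
$$Z_{jh}=\frac2{T\,u_{e_j}(\omega)(E_j)}
\int_{hT/2}^{(h+1)T/2}e^{-i\omega_jt}G_{E_j}(t)\,dt.$$

\item Find $(\hat\delta,\hat\theta)\in[-4,4]^d\times\TT^d$ that minimises the
distance from $(Z_{jh})$ to the vector
$$\Phi_{jh}(\delta,\theta)=\sum_{|k\cdot\omega-\omega_j|\le\kappa}
\frac{u_k(\omega)(E_j)}{u_{e_j}(\omega)(E_j)}\,e^{ik\cdot\theta}\;
2\int_{h/2}^{(h+1)/2}e^{is[T(k\cdot\omega-\omega_j)+k\cdot\delta]}\,ds.$$
Put $\hat\Omega=\omega+\hat\delta/T$.
\end{enumerate}

\begin{lemma}\label{lem:est}
Uniformly in $\Omega\in B'$, $\theta\in\TT^d$ and $T,\lambda\ge1$,
\begin{equation}
\PP\{T^{3/2}|\hat\Omega-\Omega|+T^{1/2}|\hat\theta-\theta|>\lambda\}
\le C/\lambda^2+C/T.
\label{rate}
\end{equation}
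If $\Omega$ is known, steps 2 and 3 with $\omega=\Omega$ give
$\EE|\hat\theta-\theta|^2\le C/T$.
\end{lemma}

\proof We may assume that $T$ is large. Write $\sinc y=(\sin y)/y$. By
Eq.~(\ref{mean}), the ratio $|\EE Z_j(w)|/|u_{e_j}(E_j)|$ differs from
$|\sinc(T(\Omega_j-w)/2)|$ by at most $\epsilon_0+O(1/T)$. By
Eq.~(\ref{fourth}), with probability $1-O(1/T)$ the random error in this ratio is
below $\epsilon_0$ at all $O(T)$ grid points. The modulus of the sinc exceeds
$0.9$ at the grid point nearest to $\Omega_j$. It is at most $1/2$ when
$T|\Omega_j-w|>4$. So, for small $\epsilon_0$, the vector
$\delta=T(\Omega-\omega)$ lies in $[-4,4]^d$. This leaves a bounded number of
possible vectors $\omega$, and we may treat each as deterministic.

For such an $\omega$ we have $\EE Z_{jh}=\Phi_{jh}(\delta,\theta)+O(1/T)$.
Indeed, replacing the function $U$ for $\Omega$ by that for $\omega$ costs
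$O(1/T)$, and an omitted index $k$ contributes at most
$C(1+|k|_1)\|u_k\|/T$. Equation~(\ref{fourth}) then gives
$\EE|Z_{jh}-\Phi_{jh}(\delta,\theta)|^2\le C/T$.

The term $k=e_j$ of $\Phi_{jh}$ equals
$$e^{i\theta_j+i(2h+1)\delta_j/4}\sinc(\delta_j/4).$$
Its modulus is at least $\sin1$, and its arguments for $h=0,1$ differ by
$\delta_j/2\in[-2,2]$. These terms therefore form a bi-Lipschitz embedding of
$[-4,4]^d\times\TT^d$, with constants depending only on $d$. The other terms have
Lipschitz constant $O(\epsilon_0)$. For small $\epsilon_0$ the map $\Phi$ is
bi-Lipschitz too. The error of $(\hat\delta,\hat\theta)$ is then at most a
constant times the distance from $(Z_{jh})$ to $\Phi(\delta,\theta)$. Both claims
follow. \qed

The next lemma shows that resolved chords are typical, and that the box $B'$ need
not be known in advance.

\begin{lemma}\label{lem:global}
{\rm(i)} For every $I$ and almost every $A$ there is a set
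$\mathcal G\subset(0,\infty)^d$ of full measure whose points are resolved. Every
compact $\mathcal K\subset\mathcal G$ has an open neighbourhood on which a single
estimator based on $Y_T$ satisfies Eq.~(\ref{rate}).

{\rm(ii)} For almost every $I$, every $\Omega$ with distinct positive coordinates
outside a certain discrete set is resolved when $A=aA^0$, with all $A^0_j>0$ and
$a>0$ small enough.
\end{lemma}

\proof (i) By Lemma~\ref{lem:nonzero}, for each $j$ there are an exponent $p$
supported on $\{j\}$ and a bounded interval $E_j$ with $c_{e_j,p}(0)(E_j)\ne0$.
So, for almost every $\Omega$, the function $A\mapsto u_{e_j}(\Omega)(E_j)$ is
not identically zero on the $j$th coordinate axis. On that axis $u_k=0$ whenever
$k$ has a nonzero entry other than the $j$th. Hence, for every
$M\in GL_d(\ZZ)$ whose $j$th row $k$ has such an entry,
\begin{equation}
|u_{e_j}(\Omega)(E_j)|^2-|u_k(M^{-1}\Omega)(E_j)|^2
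\label{alias}
\end{equation}
is a nonzero analytic function of $A$. Let $\mathcal G$ consist of the rationally
independent $\Omega$ at which all the numbers $u_{e_j}(E_j)$ and (\ref{alias})
are nonzero. By Fubini's theorem it has full measure for almost every $A$. Its
points are resolved, since the sum in Eq.~(\ref{resolved}) is empty.

For trapezoidal functions $\varphi$ of height one with rational corners, put
$$S_{j,\varphi}(\Omega)=\sup_k\varphi(k\cdot\Omega)\,|u_k(\Omega)(E_j)|.$$
These functions are continuous. On $\mathcal G$ they determine the positions and
amplitudes of all nonzero spectral lines. Suppose that they agree at
$\Omega,\Omega'\in\mathcal G$. Each $\Omega_j$ is then an integer combination of
the coordinates of $\Omega'$, and conversely. Thus $\Omega=M\Omega'$ with
$M\in GL_d(\ZZ)$. Since the numbers (\ref{alias}) are nonzero, $M$ is diagonal,
and positivity gives $\Omega=\Omega'$.

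Cover $\mathcal K$ by the interiors of finitely many boxes from
Lemma~\ref{lem:est}. Choose $r$ so that every ball of radius $2r$ centred in
$\mathcal K$ lies in one of them. By compactness, finitely many of the
$S_{j,\varphi}$ separate, with a positive margin, all pairs in $\mathcal K$ at
distance at least $r$.

Given $\zeta>0$, truncate the Fourier series with error $\zeta$. On a small
neighbourhood of $\mathcal K$ the remaining lines stay a fixed distance apart.
There, for large $T$, the statistic $\sup_w\varphi(w)|Z_j(w)|$ is within $C\zeta$
of $S_{j,\varphi}(\Omega)$ with probability $1-O(1/T)$. Here we use
Eq.~(\ref{fourth}) on a grid of spacing $\zeta/T$, together with $|Z_j'|\le T$.
If $\zeta$ and the neighbourhood are small, the point of $\mathcal K$ that best
fits these statistics is within $2r$ of $\Omega$. It selects a box containing
$\Omega$. Lemma~\ref{lem:est} and a union bound over the boxes give
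Eq.~(\ref{rate}).

(ii) For almost every $I$ choose $E_j$ with $c_{e_j,e_j}(0)(E_j)\ne0$. This
coefficient is an analytic function of $\Omega_j$ alone, so its zeros are
discrete. Away from them the right side of Eq.~(\ref{resolved}) is of order $a$.
The left side contains only terms with $|k|_1\ge2$ and is $O(a^2)$. \qed

\section{The hypotheses of regularity and of long patterns}

Let $Q_z$ be the law of all the potentials on $[0,T]$ for the chord
$z=(\Omega,\theta)$. Put $\Delta^2=T^3|\Omega-\Omega'|^2+T|\theta-\theta'|^2$.
Since $\int_0^T|x-x'|^2dt\le C\Delta^2$, Girsanov's theorem gives
\begin{equation}
\KL(Q_z\|Q_{z'})\le C\Delta^2,\qquad
\int\left(\frac{dQ_z}{dQ_{z'}}\right)^2dQ_{z'}\le e^{C\Delta^2},
\label{girsanov}
\end{equation}
where $\KL$ is the relative entropy. The same bounds hold for anything computed
from the potentials, in particular for $Y_T$.

\subsection{Entropy of the whole spike train}

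Let $H\subset\TT^d$ be the closure of the line $\{\Omega t\}$. If listening
begins at a random moment, then $\theta$ is uniform on a coset $\psi$ of $H$,
which records the relative phases. After an arbitrarily small generic mistuning,
$\theta$ is uniform on the whole torus. For binned spikes, the entropy in the
second case minus the mean entropy in the first is the mutual information between
$\psi$ and the spikes. We therefore define the {\it gain in regularity} $R_T$ as
the mutual information between $\psi$ and $Y_T$, for uniform $\theta$.

\begin{theorem}\label{th:entropy}
Let $m_T$ be the fraction of $\TT^d$ within distance $T^{-1/2}$ of $H$. For every
depth $L$,
$$R_T=\log(1/m_T)+O(1),$$
uniformly in $T\ge1$ and in $\Omega$ from any compact set of resolved vectors.
In particular, for two tones in the reduced ratio $m/n$,
$$R_T=\frac12\log_+\frac T{m^2+n^2}+O(1),$$
where $\log_+=\max(\log,0)$. If $\Omega$ is proportional to a primitive vector
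${\bf n}\in\ZZ^d$ and $T\ge|{\bf n}|^2$, then
$$R_T=\frac{d-1}2\log T-\log|{\bf n}|+O(1).$$
\end{theorem}

\proof Let $Q_\psi$ be the law of $Y_T$ given $\psi$, and let $\bar Q$ be its
average. Convexity and Eq.~(\ref{girsanov}) give
$\KL(Q_\psi\|Q_{\psi'})\le CT\dist(\psi,\psi')^2$. Let $Q'$ be the average of
$Q_{\psi'}$ over the ball of radius $T^{-1/2}$ around $\psi$. Since
$\bar Q\ge m_TQ'$,
$$\KL(Q_\psi\|\bar Q)\le\log(1/m_T)+\KL(Q_\psi\|Q')\le\log(1/m_T)+C.$$
Averaging over $\psi$ gives the upper bound.

Lemma~\ref{lem:est} provides an estimator $\hat\psi$ with
$\EE\dist(\psi,\hat\psi)^2\le C/T$. The variational formula for relative entropy,
applied to the function $-T\dist(\psi,\hat\psi)^2$, yields
$$R_T\ge-C-\log\int e^{-T\dist(\psi,0)^2}d\psi,$$
with normalised Haar measure. A ball of radius $lT^{-1/2}$ is covered by $Cl^d$
balls of radius $T^{-1/2}$. The integral is therefore at most $Cm_T$, which gives
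the lower bound.

For a primitive ${\bf n}$, the set $H$ is a closed curve of length
$2\pi|{\bf n}|$. Its strands are at least $2\pi/|{\bf n}|$ apart, and for $d=2$
they are equally spaced at exactly this distance. Hence
$m_T\asymp|{\bf n}|T^{-(d-1)/2}$ for $T\ge|{\bf n}|^2$. For $d=2$ we have
$m_T\asymp\min(1,|{\bf n}|T^{-1/2})$ for all $T\ge1$. \qed

The overall period of the chord is $2\pi|{\bf n}|/|\Omega|$. Up to $O(1)$, the
term $\log|{\bf n}|$ is thus the logarithm of the relative period used in
Ref.~\cite{Stolzenburg}.

\subsection{The time needed to recognise a long pattern}

Fix any compact box $B\subset(0,\infty)^d$ with nonempty interior. A listener who
knows the network and the amplitudes must decide between two possibilities.

{\it Untuned chord.} The pair $(\Omega,\theta)$ is uniform on $B\times\TT^d$.

{\it Just chord.} A period $P$ is uniform on $[N,2N]$, and
$\Omega=2\pi{\bf n}/P$ is uniform on $B\cap(2\pi/P)\ZZ^d$. The phases are either
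{\it free}, that is, uniform on $\TT^d$, or {\it locked}, that is,
$\theta=2\pi\xi{\bf n}$ with $\xi$ uniform on $[0,1)$. Locked phases describe the
signal of Ref.~\cite{UDS} heard from a random moment.

Define
$$T_*=\left\{
\begin{array}{ll}
N^{2d/(3d-3)} & \mbox{for free phases, or for }d\le3,\\
N^{(d+1)/(2d-2)} & \mbox{for locked phases and }d\ge4.
\end{array}\right.$$
For locked phases $T_*$ is always the smaller of the two powers. It equals
$N^{4/3}$ for $d=2$ and $N$ for $d=3$.

\begin{theorem}\label{th:time}
Let the depth $L$ and the bias $I$ be arbitrary.

{\rm(a)} For all amplitudes and every $K$ there is $c>0$ with the following
property. If $N$ is large and $T\le KT_*$, then the two error probabilities of
any test sum to at least $c$, even if the test sees all potentials on $[0,T]$.

{\rm(b)} For almost every $A$, if $N\to\infty$ and $T/T_*\to\infty$, there are
tests based on $Y_T$ alone whose error probabilities both tend to zero.
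\end{theorem}

\proof Put $\varepsilon=T^{-3/2}$ and $\eta=T^{-1/2}$. Let $\nu$ be the law of
the just chord.

(b) Choose a compact $\mathcal K\subset\mathcal G\cap B$ that misses only a
fraction $\zeta$ of $B$, and use the estimator of Lemma~\ref{lem:global}(i).
Under $\nu$ the frequencies converge in law to the uniform distribution on $B$.
So under both hypotheses they lie in the neighbourhood of $\mathcal K$ with
probability at least $1-\zeta-o(1)$.

Declare the chord just if the estimate is within $\lambda\varepsilon$ in
frequency, and $\lambda\eta$ in phase, of a point of the support of $\nu$. A just
chord is then missed with probability at most $\zeta+C/\lambda^2+o(1)$.

The just frequencies lie on $O(N^d)$ rays. For locked phases each ray carries one
closed curve of phases, of length $O(N)$. The fraction of $B\times\TT^d$ within
twice the stated distances of the support is therefore at most
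$CN^d(\lambda\varepsilon)^{d-1}$. For locked phases it is also at most
$CN^{d+1}(\lambda^2\varepsilon\eta)^{d-1}$. For fixed $\lambda$, the relevant
bound tends to zero when $T/T_*\to\infty$. So the false alarm probability is also
at most $\zeta+C/\lambda^2+o(1)$. Let $\zeta\to0$ and $\lambda\to\infty$ slowly.

(a) We may take $T=KT_*$. We shall show that the just chords, seen at resolution
$(\varepsilon,\eta)$, fill a positive fraction of all chords. Put
$$h=N^{1/(d-1)},\qquad\Gamma=Nh\varepsilon,\qquad\eta'=h\eta.$$
The definition of $T_*$ gives $\Gamma\ge c$. For locked phases it also gives
$\Gamma\eta'\ge c$.

{\it Step 1: typical integer vectors.} The vectors ${\bf n}$ satisfy
$|{\bf n}|\asymp N$, and given $P$ each has probability $O(N^{-d})$. They are
primitive with probability bounded below. For a primitive $k$ with $|k|\le N$,
the lattice $k^\perp\cap\ZZ^d$ has covolume $|k|$ and contains $d-1$ independent
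vectors of length at most $|k|$. It thus contains $O(N^{d-1}/|k|)$ of our vectors
${\bf n}$. Summing over $|k|\le c_1h$, we find that ${\bf n}$ is orthogonal to
such a $k$ with probability $O(c_1^{d-1})$.

Fix a small $c_1$, and call ${\bf n}$ {\it good} if it is primitive and is
orthogonal to no such $k$. Good vectors have probability bounded below. By
Minkowski's second theorem \cite{Cassels}, the product of the successive minima
of ${\bf n}^\perp\cap\ZZ^d$ is comparable to its covolume
$|{\bf n}|\asymp h^{d-1}$. For good ${\bf n}$ there are therefore independent
integer vectors $k^{(1)},\dots,k^{(d-1)}\perp{\bf n}$ of length $O(h)$. An
integer vector is determined modulo $\ZZ{\bf n}$ by its scalar products with
them.

{\it Step 2: collisions.} Say that two chords {\it collide} if
$|\Omega-\Omega'|\le2\varepsilon$ and $|\theta-\theta'|\le2\eta$. We construct a
measure $\nu'\le\nu$, of mass at least some $c_0>0$, such that
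\begin{equation}
(\nu'\otimes\nu')\{\mbox{collision}\}\le C\varepsilon^d\eta^d.
\label{collision}
\end{equation}
Fix $P$ and a good ${\bf n}$. For a colliding chord, the integers
$$a_i=k^{(i)}\cdot{\bf n}'=\frac{P'}{2\pi}\,k^{(i)}\cdot(\Omega'-\Omega)$$
satisfy $|a_i|\le C\Gamma$. They leave $O(1)$ choices of ${\bf n}'$, since
$|{\bf n}'|\le C|{\bf n}|$. For each choice, $P'$ is confined to a set of length
$O(N\varepsilon)$. So each vector $(a_i)$ accounts for probability
$O(N^{-d}\varepsilon)$.

For free phases let $\nu'$ be the restriction of $\nu$ to good ${\bf n}$. The
collision probability is at most
$CN^{-d}\varepsilon\,\Gamma^{d-1}\eta^d=C\varepsilon^d\eta^d$.

For locked phases a collision also requires
$\xi{\bf n}-\xi'{\bf n}'={\bf j}+O(\eta)$ for some ${\bf j}\in\ZZ^d$. The
integers $b_i=-k^{(i)}\cdot{\bf j}$ then satisfy $|\xi'a_i-b_i|\le C\eta'$. They
determine ${\bf j}$ modulo $\ZZ{\bf n}$. Hence, given ${\bf n}'$, $\xi'$ and
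$(b_i)$, the variable $\xi$ is confined modulo $1$ to a set of length
$O(\eta/N)$. Let
$$\mathcal N(\xi')=\#\{(a,b)\in\ZZ^2:\ |a|\le C\Gamma,\ |\xi'a-b|\le C\eta'\}.$$
For each $a\ne0$ the mean number of admissible $b$ is $2C\eta'$. Thus
$$\int_0^1\mathcal N(\xi')\,d\xi'\le C(1+\eta'+\Gamma\eta')\le C\Gamma\eta'.$$
Let $\nu'$ be the restriction of $\nu$ to good ${\bf n}$ and to those $\xi$ at
which $\mathcal N$ is at most twice its mean. The second restriction keeps at
least half of the mass. Given ${\bf n}$, $P$ and such a $\xi'$, there are at most
$\mathcal N(\xi')^{d-1}$ choices of $(a_i,b_i)$. The collision probability is
therefore at most
$$CN^{-d}\varepsilon\,\frac\eta N\,(\Gamma\eta')^{d-1}=C\varepsilon^d\eta^d.$$
This proves Eq.~(\ref{collision}).

{\it Step 3: the test.} Suppose that a test misses just chords with probability
at most $c_0/4$. Let $\mathcal A$ be the set of chords $z$ that it declares just
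with $Q_z$-probability at least $1/2$. Then $\nu'(\mathcal A)\ge c_0/2$.

For $y\in B\times\TT^d$, let $f(y)$ be the $\nu'$-mass of the points of
$\mathcal A$ within $\varepsilon$ of $y$ in frequency and $\eta$ in phase. We
have $\int f\ge c\,\varepsilon^d\eta^d$, and Eq.~(\ref{collision}) gives
$\int f^2\le C(\varepsilon^d\eta^d)^2$. By the Cauchy--Schwarz inequality, the
set $\{f>0\}$ has volume at least $c$.

Every $y$ in this set has a neighbour $z\in\mathcal A$ with $\Delta^2\le2$. By
Eq.~(\ref{girsanov}) and the Cauchy--Schwarz inequality,
$$\tfrac14\le Q_z\{\mbox{declared just}\}^2\le C\,Q_y\{\mbox{declared just}\}.$$
Integration over $y$ shows that the false alarm probability is at least $c$. \qed

\section{Discussion and conclusions}

The three conclusions of Ref.~\cite{UDS} can now be made precise. Small integers
do make the output more regular, on average over the phases, and the measure of
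``small'' depends on what is observed. For the interval distribution it is the
length of the shortest integer relation between the frequencies
(Theorem~\ref{th:isid}). For a long spike train of a resolved chord it is the
logarithm of the overall period (Theorem~\ref{th:entropy}).

There is no strict division into chords that survive and chords that die. For
almost all amplitudes and pitches, every just ratio leaves a nonzero mark at
every finite depth. For almost all amplitudes, the last neuron also allows
recognition in the same order of time as the sensors' own membrane potentials.
What sets a dissonant ratio apart is that its mark on the ISID is exponentially
small, already at the first interneuron.

The overall period does control the recognition time, as the Long Pattern
Hypothesis suggests, but the exponent depends on the number of tones. The role of
phase changes with it. Locking the phases does not affect the order of the
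recognition time for two or three tones. From four tones on it shortens that time
by a power of $N$.

Some limits of these results should be kept in mind. The constants depend on the
depth, and we have not estimated how fast they deteriorate. The exact order
$a^q$ is proved for weak tones and almost every bias, and not for the
near-threshold amplitudes simulated in Ref.~\cite{UDS}. At fixed amplitude we
have no lower bound matching $e^{-cq}$. The exceptional null sets are not
explicit. Finally, Theorem~\ref{th:time} is an asymptotic statement about an
ideal listener, and whether an auditory circuit attains its bounds remains an
experimental question.

\end{document}
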